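# The Regret of Multi-Task Linear Bandits with Finitely Many Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $M$ linear bandits in $\mathbb R^d$, played concurrently for $T$ rounds, whose parameters share an unknown $k$-dimensional subspace. When each round offers $K$ actions with Gaussian features, regret $\tilde O(M\sqrt{kT}+\sqrt{dkMT})$ is attainable. Yang, Hu, Lee and Du (2021) asked whether this bound extends to arbitrary features. We show that it does not, even for $k=1$ and one fixed action set of polynomial size.

We also give an algorithm with regret $\tilde O(k^{5/2}\sqrt{M(M+K)T})$ on *every* set of $K$ actions, with no assumption of task diversity, incoherence or conditioning. The algorithm ignores the features, yet at constant rank it is minimax optimal up to logarithms whenever $K\le\max\{M,d\sqrt M\}$. For rank one we determine the rate on both sides of this threshold. The main tool is a procedure that completes most rows of a noisy low-rank matrix, entry by entry, while its queries are confined to an arbitrary mask.

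## 1 Introduction

In multi-task bandit learning, a learner serves many tasks at once and hopes to divide the cost of exploration among them. In the model of Yang et al. (2021), the tasks are linear bandits whose parameters lie in a common subspace of dimension $k\ll d$. With finitely many actions, a learner who knows this subspace has regret $\tilde O(\sqrt{kT})$ per task. *What is the price of not knowing it? How many tasks make that price negligible?*

A recommender system with $M$ users and $K$ items illustrates the difficulty. Its matrix of mean rewards has rank at most $k$, so about $k(M+K)$ random entries suffice to predict most of the others. This does not control regret, since the few mispredicted entries may include every user's favorite item. Nor can the learner sample wherever it likes. Once an item is known to be poor for a user, showing it again is costly. Exploration is therefore confined to a shrinking, irregular set of pairs.

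Yang et al. (2021) proved the bound
$$
\tilde O\big(M\sqrt{kT}+\sqrt{dkMT}\big),\tag{1}
$$
together with a matching lower bound, when the features of each round are drawn from well-conditioned Gaussians. They left it as an open problem to attain (1) with adversarial features or to show that this is impossible. Cella et al. (2023) obtained the same rate with unknown rank, again for random features.

For arbitrary action sets, Hu et al. (2021) proved the bound $\tilde O(M\sqrt{dkT}+d\sqrt{kMT})$. With polynomially many actions, this is no better than the $\tilde O(M\sqrt{dT})$ regret of treating the tasks separately. Other results assume ellipsoidal action sets and diverse tasks (Yang et al., 2022), assume incoherence (Lin and Moothedath, 2026), or concern tasks that arrive one after another (Duong et al., 2024, 2026).

The case of orthonormal actions is known as online matrix completion. Under incoherence, Jain and Pal (2023) obtained regret of order $T^{2/3}$ for general rank and $\sqrt T$ for rank one. Pal et al. (2023) obtained order $\sqrt T$ for clustered users. To our knowledge, no earlier result gives the optimal benefit of sharing on a finite action set when low rank is the only assumption.

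**Our contributions.** We first answer the question of Yang et al. (2021) in the negative. Already at rank one, a fixed set of $K$ actions can force regret of order $\sqrt{MT\min\{K,d\sqrt M\}}$, up to a logarithm. This can exceed (1) by a factor of nearly $d^{1/4}$.

Our main result is the upper bound $\tilde O(k^{5/2}\sqrt{M(M+K)T})$, valid for every bounded reward matrix of rank at most $k$. At constant rank it matches the lower bound for all $K\le\max\{M,d\sqrt M\}$. In this range, features are of no help in the worst case, even when $K$ is much larger than $d$. For rank one, a second algorithm matches the lower bound for larger $K$ as well.

These guarantees are statistical: the main algorithm uses exhaustive search. We do not determine the exact dependence on $k$, nor the rate when $k\ge2$ and $K>\max\{M,d\sqrt M\}$.

## 2 Setup

The learner knows actions $x_1,\dots,x_K$ in the unit ball of $\mathbb R^d$. The unknown parameters $\theta_1,\dots,\theta_M$ lie in the unit ball and span a subspace of dimension at most $k$. We take $k\le\min\{M,K,d\}$, and we assume that $k$ and $T$ are known. The reward matrix
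$$R_{ja}=\langle x_a,\theta_j\rangle$$
has rank at most $k$ and entries in $[-1,1]$.

In round $t$, the learner uses all past observations to choose an action $a_{jt}$ for every task $j$. It then sees the $M$ rewards. Rewards of the pair $(j,a)$ are i.i.d., $1$-sub-Gaussian with mean $R_{ja}$, and independent of the rewards of other pairs. The regret is
$$
\mathcal R=\mathbb E\sum_{j=1}^M\sum_{t=1}^T\Big(\max_aR_{ja}-R_{ja_{jt}}\Big).
$$
We write $\mathcal R^*$ for the minimax regret on the hardest set of at most $K$ actions. A fixed action set is a special case of adversarial features, so lower bounds on $\mathcal R^*$ apply to that setting too.

Throughout, $n=M+K$. The letters $c$ and $C$ denote positive universal constants. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(ndT)$, and $A\preceq B$ means that $B-A$ is positive semidefinite.

## 3 Sufficiency of Completing Most Rows

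We reduce regret minimization to the following *completion problem*. We are given a mask $E\subseteq[M]\times[K]$, a tolerance $\tau\in(0,1]$ and an integer $s\ge1$. A fixed hidden table $Y$ satisfies $|Y_{ja}-R_{ja}|\le\tau$ on $E$. A *batch* reveals entries of $Y$ of our choice inside $E$, at most $2s$ of them in each row. We must output estimates $Z_{ja}$ for all $(j,a)\in E$.

**Proposition 3.1.** *Let $L$ be an integer with $2^L\ge8n/\tau$, and let $m=6kL$. Call row $j$ spoiled if $|Z_{ja}-R_{ja}|>6m\tau$ for some $(j,a)\in E$. There is a randomized procedure that uses at most $14L^3$ batches and, for all $E,R,Y$ as above, satisfies*
$$
\mathbb E[\text{number of spoiled rows}]\le Ck^3L^7\,\frac ns .
$$

*Proof.* The procedure is given in Section 5 and analyzed in Appendix C. ∎

The number of spoiled rows decays as $1/s$. This is fast enough for action elimination, even though a spoiled task may lose its best action for good.

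**Algorithm 1 (elimination by completion).** Let $L\ge4$ be the least integer with $2^L\ge1152\,nkL\sqrt T$, and let $m=6kL$. Start with active sets $\mathcal A_j=[K]$. For $\varepsilon=1,\frac12,\frac14,\dots$, as long as $\varepsilon\ge T^{-1/2}$, run the following phase.

1. Apply Proposition 3.1 with
$$E=\{(j,a):a\in\mathcal A_j\},\qquad \tau=\frac{\varepsilon}{24m},\qquad s=\big\lceil\varepsilon\sqrt{knT/M}\,\big\rceil .$$
The entry $Y_{ja}$ is the average of $N=\lceil8L/\tau^2\rceil$ fresh rewards of the pair $(j,a)$, collected when the entry is first queried in this phase. A batch lasts $2sN$ rounds. A task with nothing to query plays any active action.
2. Remove from $\mathcal A_j$ every $a$ with $Z_{ja}<\max_{a'\in\mathcal A_j}Z_{ja'}-\varepsilon/2$.

After the last phase, every task plays any active action. Play stops at round $T$, even in the middle of a phase.

## 4 Action-Dependent Bounds

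We begin with the lower bound, which applies to every learner.

**Theorem 4.1.** *Let $K\ge64$ and $d\ge16\ln K$. With standard Gaussian noise,*
$$
\mathcal R^*\ge c\,M\sqrt T+c\min\Big\{MT,\ \sqrt{kKMT},\ k^{1/4}M^{3/4}\sqrt{dT/\ln K}\Big\}.
$$

*Proof.* See Appendix A. ∎

**Theorem 4.2.** *For every reward matrix of rank at most $k$ with entries in $[-1,1]$, and every $T$, Algorithm 1 satisfies*
$$
\mathcal R\le C\,k^{5/2}\sqrt{M(M+K)T}\,\log^8(nT).
$$

**Theorem 4.3.** *For $k=1$ there is an algorithm with*
$$
\mathcal R=\tilde O\big(M\sqrt T+M^{3/4}\sqrt{dT}+Md\big).
$$

*Proof of both theorems.* See Appendix B. ∎

### 4.1 Interpretation of the Results

Take $k=1$, $M=d$, $K=\lceil d^{3/2}\rceil$ and $T=d^2$. Then (1) equals $\tilde O(d\sqrt T)$, while Theorem 4.1 gives $\mathcal R^*\ge c\,d^{5/4}\sqrt{T/\ln d}$. Thus (1) fails for arbitrary features. Comparing the three theorems shows what takes its place.

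**Corollary 4.4.** *Under the conditions of Theorem 4.1, let $k$ be constant, $K\le\max\{M,d\sqrt M\}$ and $T\ge K/M$. Then*
$$\mathcal R^*=\tilde\Theta\big(M\sqrt T+\sqrt{KMT}\big).$$

The second term is the cost of learning the representation. It involves the number of actions where (1) has the dimension. For example, with $M=K=d$ and constant rank, our bound is $\tilde O(\sqrt T)$ per task. Separate learning and the bound of Hu et al. (2021) both give $\tilde O(\sqrt{dT})$.

**Corollary 4.5.** *Under the conditions of Theorem 4.1, let $k=1$ and $T\ge d^2$. Then*
$$\mathcal R^*=\tilde\Theta\Big(M\sqrt T+\sqrt{MT\min\{K,d\sqrt M\}}\Big).$$

At rank one, therefore, about $\min\{K,d^2\}$ tasks are necessary and sufficient to match a learner who knows the representation. With Gaussian features, $d$ tasks suffice.

### 4.2 Proof Sketches

For the lower bound, one of many nearly orthogonal directions is hidden, and each task multiplies it by an independent sign. A wrong action has squared correlation about $1/d$ with the hidden direction. Averaging over the signs removes the first-order information, so the learner gains only at the fourth power of the correlation. It must either try the actions one by one, which costs $\sqrt{KMT}$, or rely on this weak signal, which costs $M^{3/4}\sqrt{dT}$.

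For the upper bound, suppose each row has at most $D$ unresolved entries. We fit a low-rank matrix to a random sample and then look for its large errors. The error matrix itself has low rank. After we query $\tilde O(k^2n/D)$ suitably chosen columns and give up on a few rows, the hidden factors of those columns determine a small set that contains most large errors. We call such a set a *container*.

The factors are unknown, but they take only $\tilde O(k^3n/D)$ bits to describe. A sample of rate $s/D$ can therefore find a good container whenever more than $\tilde O(k^3n/s)$ large errors remain. The factor $D$ cancels, and this is what turns an average guarantee into an entrywise one. Entries inside the containers are deferred to a later stage with smaller $D$.

The use of short descriptions follows the container method of Kleitman and Winston (1982). We also use barycentric spanners (Awerbuch and Kleinberg, 2008), a sampling argument of the kind used by Cohen et al. (2015), and the peeling of coresets (Agarwal et al., 2008). Completing only part of a matrix to avoid incoherence assumptions was studied by Hazan et al. (2023) and Kelner et al. (2023). Proposition 3.1 differs in recovering *every* masked entry of most rows, with balanced queries inside an arbitrary mask.

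## 5 Completion without Incoherence

We now describe the procedure of Proposition 3.1. Let $r=2k$, and let $\mathbb G$ be the set of multiples of $\tau/(4k)$ in $[-1,1]$. Note that $|\mathbb G|\le2^L$.

Initially all entries of $E$ are *unresolved*. To *abandon* a row is to resolve all its remaining entries with the value zero. For $D=K,K/2,K/4,\dots$, as long as $D>s$, we repeat the stage below until no row has more than $D/2$ unresolved entries. One last batch then queries all unresolved entries and sets $Z=Y$ on them.

**Notation for a stage.** The stage acts on the $M'$ rows with more than $D/2$ unresolved entries. Let $F$ be the set of their unresolved entries, so that $|F|\le M'D$. Set
$$
\rho=\frac sD,\qquad p=\Big\lceil\frac{M'D}{n}\Big\rceil,\qquad g=\Big\lfloor\frac{M'D}{64nmL}\Big\rfloor,\qquad \ell=\Big\lceil\frac{2048\,nm^2L}{D}\Big\rceil .
$$
A *sample* is a batch that includes each entry of $F$ independently with probability $\rho$. Cut each column of $F$ into as few *pieces* of at most $p$ entries as possible. There are at most $K+|F|/p\le2n$ pieces.

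**Scans.** To *scan* a list of positive semidefinite matrices from $Q_0$, start with $Q=Q_0$ and go through the list. Whenever the current matrix $A$ satisfies $A\not\preceq Q$, *keep* it and replace $Q$ by $Q+A$. The result of the scan is the final $Q$.

**Containers.** Fix pieces $P_1,\dots,P_\ell$, called *pivots*. Each guess $(z_1,\dots,z_\ell)\in(\mathbb G^r)^\ell$ defines a container as follows.

- For each row $j$, list the matrices $z_iz_i^\top$ for which $P_i$ meets row $j$, in order of $i$. Let $Q_j$ be the result of scanning this list from $(\tau^2/r)I$.
- For each piece $P$, scan the matrices $Q_j^{-1}$ of the rows that $P$ meets, from $I/r$. Set aside the rows whose matrices were kept. Repeat on the remaining rows, again from $I/r$, for $g$ scans in all.

The container consists, for each piece $P$, of the entries of $P$ in the rows set aside for $P$.

**Algorithm 2 (one stage).** If $g=0$, abandon all $M'$ rows. Otherwise proceed as follows.

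1. Draw a sample. Choose $\hat R\in[-1,1]^{M\times K}$ of rank at most $k$ with $|Y-\hat R|\le\tau$ on the sample, or $\hat R=0$ if there is none. Call an entry of $F$ *warm* if $|Y-\hat R|>2\tau$ there, and *hot* if $|Y-\hat R|>5m\tau$.
2. Draw a sample. *Defer* the $\lfloor n/16\rfloor$ pieces with the most warm sampled entries, or all pieces if there are fewer.
3. Repeat the following $4L$ times. At any moment, $H$ denotes the set of hot entries that are neither deferred nor in an abandoned row.
   - (a) Draw a sample. If it has fewer than $\ell$ entries in $H$, skip (b) and (c). Otherwise choose $\ell$ of these entries uniformly without replacement, in random order. Their pieces are the pivots.
   - (b) Abandon the rows that meet more than $s$ pivots. Query the pivots in all other rows, and abandon each row in which a warm entry is found.
   - (c) Draw a sample. Defer a container that contains the most sampled entries of $H$.
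4. Resolve the remaining entries of $F$ that were not deferred, setting $Z=\hat R$ on them. Deferred entries of rows that were not abandoned stay unresolved.

The procedure does not know $H$, but it can tell whether a queried entry belongs to $H$. If a sample ever has more than $2s$ entries in some row, the procedure halts without querying it and outputs zeros.

## 6 Conclusions

The rate (1) depends on the randomness of the features. On a worst-case action set, at constant rank, learning the representation costs about $\sqrt{KMT}$ until $K$ reaches $d\sqrt M$, and low rank alone suffices to attain this cost. Three questions remain: whether Theorem 4.3 extends to higher rank, whether $k^{5/2}$ can be reduced to $\sqrt k$, and whether the exhaustive searches of Algorithm 2 can be avoided.

## References

Agarwal, P. K., Har-Peled, S., and Yu, H. Robust shape fitting via peeling and grating coresets. *Discrete & Computational Geometry*, 2008.

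Awerbuch, B. and Kleinberg, R. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.

Bretagnolle, J. and Huber, C. Estimation des densités: risque minimax. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 1979.

Cella, L., Lounici, K., Pacreau, G., and Pontil, M. Multi-task representation learning with stochastic linear bandits. *AISTATS*, 2023.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. Uniform sampling for matrix approximation. *ITCS*, 2015.

Duong, T., Wang, Z., and Zhang, C. Beyond task diversity: Provable representation transfer for sequential multi-task linear bandits. *NeurIPS*, 2024.

Duong, T., Wang, Z., and Zhang, C. Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity. arXiv:2612.02637, 2026.

Hazan, E., Kalai, A. T., Kanade, V., Mohri, C., and Sun, Y. J. Partial matrix completion. *NeurIPS*, 2023.

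Hu, J., Chen, X., Jin, C., Li, L., and Wang, L. Near-optimal representation learning for linear bandits and linear RL. *ICML*, 2021.

Jain, P. and Pal, S. Online low rank matrix completion. *ICLR*, 2023.

Kelner, J., Li, J., Liu, A., Sidford, A., and Tian, K. Matrix completion in almost-verification time. *FOCS*, 2023.

Kleitman, D. J. and Winston, K. J. On the number of graphs without 4-cycles. *Discrete Mathematics*, 1982.

Kong, W., Somani, R., Song, Z., Kakade, S., and Oh, S. Meta-learning for mixed linear regression. *ICML*, 2020.

Lattimore, T. and Hao, B. Bandit phase retrieval. *NeurIPS*, 2021.

Lattimore, T., Szepesvári, C., and Weisz, G. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

Lin, J. and Moothedath, S. RepUCB: Representation learning-based UCB for heterogeneous multi-task linear bandits. arXiv:2604.00531, 2026.

Pal, S., Suggala, A. S., Shanmugam, K., and Jain, P. Optimal algorithms for latent bandits with cluster structure. *AISTATS*, 2023.

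Todd, M. J. *Minimum-Volume Ellipsoids: Theory and Algorithms*. SIAM, 2016.

Yang, J., Hu, W., Lee, J. D., and Du, S. S. Impact of representation learning in linear bandits. *ICLR*, 2021.

Yang, J., Lei, Q., Lee, J. D., and Du, S. S. Nearly minimax algorithms for linear bandits with shared representation. arXiv:2203.15664, 2022.

## A Proof of the Lower Bound

Nearly orthogonal action sets were used for lower bounds by Lattimore et al. (2020). A fourth-power information rate also appears in bandit phase retrieval (Lattimore and Hao, 2021). We use the inequality of Bretagnolle and Huber (1979): for probability measures $P,Q$ and any event $A$,
$$P(A)+Q(A^c)\ge\tfrac12e^{-\mathrm{KL}(P,Q)}.\tag{2}$$
It suffices to prove the two terms of Theorem 4.1 separately.

**The first term.** Take actions $\pm u$ for a unit vector $u$, and $\theta_j=\pm u/(2\sqrt T)$ with independent uniform signs. Flipping one sign changes the law of the history by a divergence of at most $1/2$. By (2), each task errs in each round with probability at least $e^{-1/2}/4$. An error costs $T^{-1/2}$, which gives $cM\sqrt T$.

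**The action set.** Let $K'=\lfloor K/2\rfloor\ge32$ and $\mu^2=4\ln K/d\le1/4$. Draw $u_1,\dots,u_{K'}$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, the probability that $|\langle u_a,u_b\rangle|>\mu$ for some $a\ne b$ is at most $K'^2e^{-d\mu^2/2}<1$. Fix an outcome with no such pair, and use the actions $\pm u_a$.

**One group of tasks.** Consider $M_0$ tasks with $\theta_j=\varepsilon\sigma_ju_b$. Here $b$ is uniform on $[K']$, the $\sigma_j$ are independent uniform signs, and
$$
\varepsilon^2=\min\Big\{1,\ \frac{K'}{8M_0T},\ \frac1{4\mu^2T\sqrt{M_0}}\Big\}.
$$
Let $P_b$ be the law of the history given $b$, with the signs averaged out. Let $P_0$ be its law when all parameters are zero. Write $x_{jt},y_{jt}$ for the actions and rewards, and set
$$S_j=\sum_t\langle x_{jt},u_b\rangle y_{jt},\qquad V_j=\sum_t\langle x_{jt},u_b\rangle^2 .$$
For every policy, averaging the Gaussian likelihood ratio over the signs gives
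$$\frac{dP_b}{dP_0}=\prod_j\cosh(\varepsilon S_j)\,e^{-\varepsilon^2V_j/2}.$$
Since $\mathbb E_0S_j^2=\mathbb E_0V_j$,
$$\mathrm{KL}(P_0,P_b)=\sum_j\mathbb E_0\,\varphi(\varepsilon S_j),\qquad \varphi(z)=\frac{z^2}2-\ln\cosh z .$$
The function $\varphi$ is even, increasing on $[0,\infty)$, and at most $\min\{z^2/2,z^4/12\}$. Hence
$$\varphi(z+z')\le\varphi(2z)+\varphi(2z')\le2z^2+\tfrac43z'^4 .$$

Split $S_j=S_j'+S_j''$, where $S_j'$ collects the rounds in which task $j$ plays $\pm u_b$. Let $N_b$ be the total number of such plays over all tasks. Then $\sum_j\mathbb E_0S_j'^2=\mathbb E_0N_b$. Under $P_0$, the increments of $S_j''$ are conditionally centered Gaussians of variance at most $\mu^2$. Round $t$ therefore adds at most $6(t-1)\mu^4+3\mu^4$ to the fourth moment, so $\mathbb E_0S_j''^4\le3\mu^4T^2$. We obtain
$$
\mathrm{KL}(P_0,P_b)\le2\varepsilon^2\,\mathbb E_0N_b+4M_0\varepsilon^4\mu^4T^2 .
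$$

At least half of the indices $b$ satisfy $\mathbb E_0N_b\le2M_0T/K'$. For these indices the divergence is at most $3/4$, and $P_0(N_b>M_0T/2)\le4/K'\le1/8$. By (2),
$$P_b(N_b\le M_0T/2)\ge\tfrac12e^{-3/4}-\tfrac18\ge\tfrac1{10}.$$
Every action other than $\pm u_b$ has gap at least $\varepsilon/2$. The Bayes regret of the group is thus at least $\varepsilon M_0T/80$.

**Rank $k$.** Form $k$ independent groups of $M_0=\lfloor M/k\rfloor\ge M/(2k)$ tasks, and give any other tasks the parameter zero. A learner facing one group can simulate the others, so the bound holds for each group. The total Bayes regret is at least $\varepsilon MT/160$. Substituting the value of $\varepsilon$ proves the theorem. ∎

## B Proof of the Upper Bounds

### B.1 Proof of Theorem 4.2

We have $L=O(\log(nT))$, and there are at most $L$ phases. In each phase $2^L\ge8n/\tau$ and $6m\tau=\varepsilon/4$. For the analysis, let all phases run to completion and charge only the first $T$ rounds.

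Draw the whole table $Y$ of a phase at its start, independently of the past and of the procedure's randomness. With probability at least $1-2n^2e^{-4L}$, all its entries are within $\tau$ of $R$. The complementary event contributes at most $4n^3Te^{-4L}\le1$ to the regret. Otherwise Proposition 3.1 applies, conditionally on $Y$ and the past.

Call a task *sound* if its row was not spoiled in any earlier phase. We claim that at the start of phase $\varepsilon$, a sound task has an optimal action active, and all its active actions have gap at most $2\varepsilon$. This holds initially. If the row is not spoiled in phase $\varepsilon$, its estimates have error at most $\varepsilon/4$. Step 2 then retains the optimal action and leaves only gaps at most $\varepsilon$, which proves the claim.

Phase $\varepsilon$ lasts at most $28L^3sN\le Ck^2L^6s/\varepsilon^2$ rounds. Sound tasks therefore lose at most $CMk^2L^6s/\varepsilon$ during it.

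Active sets only shrink, so a task first spoiled in phase $\varepsilon$ loses at most $2\varepsilon T$ afterwards. By Proposition 3.1, the expected total of these losses is at most $Ck^3L^7n\varepsilon T/s$.

Since $\varepsilon\sqrt{knT/M}\ge1$, the integer $s$ is within a factor of two of this quantity. Both costs are then at most $Ck^{5/2}L^7\sqrt{MnT}$. After the last phase, sound tasks have gaps below $2T^{-1/2}$ and lose at most $2M\sqrt T$. Summing over the phases proves the theorem. ∎

### B.2 Proof of Theorem 4.3

Assume $R\ne0$, and write $R_{ja}=w_j\beta_a$ with $\max_a|\beta_a|=1$.

Every finite $\mathcal A\subset\mathbb R^d$ carries a distribution $\pi$, supported on $O(d\log(2d))$ points, such that $x^\top(\sum_{x'}\pi(x')x'x'^\top)^{-1}x\le2d$ for all $x\in\mathcal A$. The inverse is taken on the span of $\mathcal A$ (Todd, 2016; see also Lattimore et al., 2020). Play each $x$ in the support $\lceil t\pi(x)/2\rceil$ times. For $t\ge t_0=O(d\log(2d))$, this *design* takes at most $t$ rounds. Its least-squares estimates of the mean rewards on $\mathcal A$ have centered sub-Gaussian errors with variance proxy $\sigma^2=4d/t$.

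**The algorithm.** Let $\iota=C\ln(nT)$ with $C$ large. We use epochs of length $3t$, for $t=t_0,2t_0,4t_0,\dots$. Each task is either unassigned or belongs to a team. Initially all tasks are unassigned.

- Each unassigned task runs the design on all actions twice, obtaining independent estimates $z_{ja}$ and $z'_{ja}$. Let $\hat a$ maximize $\sum_jz_{ja}z'_{ja}$, summed over the unassigned tasks. (Kong et al. (2020) use such products in mixed regression.) Each unassigned task then plays $\hat a$ for $t$ rounds. Those whose average reward exceeds $\sqrt{2\iota/t}$ form a new team, and those whose average is below $-\sqrt{2\iota/t}$ form another. A new team starts with all actions active.
- Each member of an existing team $G$ runs the design on the team's active set, and plays active actions for the rest of the epoch. The team averages its members' estimates. It removes the actions that fall more than $2\sigma\sqrt{2\iota/|G|}$ below the best.

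The deviation bounds below are applied conditionally on the past. By a union bound, they all hold with probability at least $1-1/(MT)$.

**Unassigned tasks.** Fix an epoch, and let $W=\sum_jw_j^2$ over the tasks unassigned at its start. With $\xi_j,\xi_j'$ the errors of the two estimates of $R_{ja}$,
$$
\sum_jz_{ja}z'_{ja}-W\beta_a^2=\beta_a\sum_jw_j(\xi_j+\xi_j')+\sum_j\xi_j\xi_j' .
$$
The first term is at most $2\sigma\sqrt{W\iota}$ in absolute value. All $\xi_j^2$ are at most $2\sigma^2\iota$, and conditioning on the $\xi_j$ then bounds the second term by $2\sigma^2\iota\sqrt M$.

If $W\ge256\,\sigma^2\iota\sqrt M$, the total error is at most $W/4$ for every $a$, so $\beta_{\hat a}^2\ge1/2$. A task that stays unassigned has $|w_j\beta_{\hat a}|\le2\sqrt{2\iota/t}$, and hence $w_j^2\le16\iota/t$. Whether or not $W$ is this large, the tasks still unassigned after the epoch satisfy
$$
\sum_jw_j^2\le C\iota\,(M+d\sqrt M)/t .\tag{3}
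$$

The first two epochs cost $O(Mt_0)$. In a later epoch $t$, consider the tasks that are unassigned or in their team's first epoch. All of them were unassigned at the end of epoch $t/4$. Task $j$ has gaps at most $2|w_j|$. By (3) and Cauchy–Schwarz, these tasks lose $\tilde O(M\sqrt t+M^{3/4}\sqrt{dt})$ in the epoch.

**Teams.** The members of a team have nonzero $w_j$ of one sign. Their reward vectors are therefore positive multiples of the team's average reward vector. Elimination retains their common optimal action and leaves average gaps at most $4\sigma\sqrt{2\iota/|G|}$. After its first epoch, team $G$ thus loses $\tilde O(\sqrt{|G|dt})$ in epoch $t$.

There are $O(\log(2T))$ teams, and $\sqrt{|G|}\le M^{3/4}$. Summing over the epochs proves the theorem. ∎

## C Analysis of the Completion Procedure

We use the Chernoff bounds $\Pr(X\le\nu/2)\le e^{-\nu/8}$ for a binomial $X$ with $\mathbb EX\ge\nu$, and $\Pr(X\ge2\nu)\le e^{-\nu/3}$ for a binomial $X$ with $\mathbb EX\le\nu$.

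### C.1 Supplementary Statements

**Lemma C.1.** *A matrix of rank at most $q$ with entries in $[-\gamma,\gamma]$ can be written as $(\langle u_j,v_a\rangle)_{j,a}$ with $u_j\in[-\gamma,\gamma]^q$ and $v_a\in[-1,1]^q$.*

*Proof.* Among the bases of the column space that consist of columns, choose one of largest volume. By Cramer's rule, every column $a$ has coefficients $v_a$ in $[-1,1]$ in this basis. Let $u_j$ be row $j$ restricted to the basis, and pad both vectors with zeros. ∎

**Lemma C.2.** *Scan a list of $r\times r$ positive semidefinite matrices from $Q_0\succ0$. Suppose the list has at most $n$ distinct matrices, each satisfying $A\preceq(r^2/\tau^2)Q_0$. Then at most $m$ matrices are kept, and the result dominates every matrix in the list.*

*Proof.* Once $A$ has been processed, $A\preceq Q$ holds from then on. This proves the second claim and shows that no matrix is kept twice. The result is therefore at most $(1+nr^2/\tau^2)Q_0\preceq2^{3L}Q_0$, where we used $r\le n$. If $A\not\preceq Q$, then $Q^{-1/2}AQ^{-1/2}$ has an eigenvalue above $1$, so keeping $A$ at least doubles $\det Q$. Hence at most $3rL=m$ matrices are kept. ∎

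For every guess we have $Q_j^{-1}\preceq(r/\tau^2)I$, so Lemma C.2 applies to the scans within a piece. Every container therefore has at most
$$2n\cdot gm\le \frac{M'D}{32L}\tag{4}$$
entries. For fixed pivots, there are at most $|\mathbb G|^{r\ell}\le e^{m\ell/3}$ containers.

### C.2 One Stage

Fix a stage with $g\ge1$, and condition on everything before it. In particular, $p\le2M'D/n$.

**Lemma C.3.** *With probability at least $1-3/n$, every piece not deferred in Step 2 has at most $h=128kL/\rho$ warm entries.*

*Proof.* Step 1 finds a fit, because $R$ is one. Let $\mathcal N$ be the set of matrices $(\langle u_j,v_a\rangle)$ with all factors in $\mathbb G^k$, so that $|\mathcal N|\le e^{knL}$. By Lemma C.1 and rounding, some $\tilde R\in\mathcal N$ is entrywise within $\tau/2$ of $\hat R$. On the first sample, $|Y-\tilde R|\le3\tau/2$.

Suppose a fixed member of $\mathcal N$ differs from $Y$ by more than $3\tau/2$ on more than $2knL/\rho$ entries of $F$. The sample misses all of these with probability at most $e^{-2knL}$. By a union bound, there are at most $2knL/\rho$ warm entries, except with probability $e^{-knL}\le1/n$.

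In that case the second sample has at most $4knL$ warm entries, except with probability $e^{-2knL/3}\le1/n$. Each piece that is not deferred then has at most $4knL/(n/16)=64kL$ warm sampled entries. A piece with more than $h$ warm entries shows this few with probability at most $e^{-16kL}$. A union bound over at most $2n$ pieces adds at most $1/n$. ∎

The next lemma shows that a good container exists.

**Lemma C.4.** *Consider one repetition of Step 3. Condition on its past and on the event that pivots are chosen. Let $H$ be the set at its start, and let $H'\subseteq H$ be what remains after (b). There is a container $U^*$, determined by the past, the pivots and $R$, with*
$$\mathbb E|H'\setminus U^*|\le|H|/16 .$$

*Proof.* The matrix $\Delta=R-\hat R$ has rank at most $r$ and entries in $[-2,2]$. Factor it by Lemma C.1 and round the column factors. This gives $u_j\in[-2,2]^r$ and $v_a\in\mathbb G^r$ with $|\Delta_{ja}-\langle u_j,v_a\rangle|\le\tau$. Consequently,
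$$
\big|Y_{ja}-\hat R_{ja}-\langle u_j,v_a\rangle\big|\le2\tau\qquad\text{on }F.\tag{5}
$$
For a piece $P$ in column $a$, write $v_P=v_a$. Let $U^*$ be the container of the guess $z_i=v_{P_i}$. This guess has at most $K$ distinct vectors, each with $z_iz_i^\top\preceq rI$. Thus Lemma C.2 also applies to the scans that define the $Q_j$.

Say that row $j$ *objects* to a piece $P$ if $P$ meets row $j$ and $v_P^\top Q_j^{-1}v_P>1$. The latter condition is equivalent to $v_Pv_P^\top\not\preceq Q_j$. Call $P$ *regular* if fewer than $g$ rows object to it.

*Most of $H$ lies in regular pieces.* By symmetry, the chosen entries $e_1,\dots,e_\ell$ form a uniform sample from $H$ without replacement. Fix a row $j$. Let $X_i$ be the fraction of $e\in H$ to whose piece $j$ would object if $Q_j$ were built from the first $i$ pivots only. The sequence $X_i$ is nonincreasing, and $e_1,\dots,e_i$ do not contribute to $X_i$.

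Given $e_1,\dots,e_i$, the scan of row $j$ therefore keeps the matrix of the next pivot with probability at least $X_i$. It keeps at most $m$ matrices in all, so $\mathbb EX_\ell\le m/\ell$. Sum over the $M'$ rows and apply Markov's inequality. The expected fraction of $H$ outside regular pieces is at most
$$
\frac{M'm}{\ell g}\le M'm\cdot\frac{D}{2048\,nm^2L}\cdot\frac{128\,nmL}{M'D}=\frac1{16}.
$$

*Within regular pieces, $H'\subseteq U^*$.* Let $(j,a)\notin U^*$ lie in a regular piece $P$, and suppose row $j$ is not abandoned. The $g$ scans of $P$ keep disjoint sets of rows, so one of them keeps no objecting row. Row $j$ took part in that scan. By Lemma C.2,
$$
v_a^\top Q_j^{-1}v_a\le\frac{\|v_a\|^2}r+\sum_{i\text{ kept in that scan}}v_a^\top Q_i^{-1}v_a\le1+m .
$$
Since row $j$ survived (b), it has no warm entry in any pivot. By (5), $|\langle u_j,z_i\rangle|\le4\tau$ whenever $P_i$ meets row $j$. Hence
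$$
u_j^\top Q_ju_j\le\frac{\tau^2}r\|u_j\|^2+16m\tau^2\le16(m+1)\tau^2 .
$$
By Cauchy–Schwarz, $|\langle u_j,v_a\rangle|\le4(m+1)\tau$. Now (5) gives
$$|Y_{ja}-\hat R_{ja}|\le(4m+6)\tau\le5m\tau,$$
so the entry is not hot. Together, the two claims prove the lemma. ∎

**Lemma C.5.** *At the end of Step 3, $\mathbb E|H|\le16m\ell/\rho+1$.*

*Proof.* Suppose a repetition starts with $\rho|H|\ge16m\ell$. We show that it halves $|H|$ with probability at least $2/3$. Consider three events.

- No pivots are chosen. This has probability at most $e^{-2m\ell}$.
- The sample in (c) has at least $\rho|H|/4$ entries in $H'\setminus U^*$. By Lemma C.4 and Markov's inequality, this has probability at most $1/4$.
- Some container $U$ with $|H'\setminus U|\ge|H|/2$ has at most $\rho|H|/4$ sampled entries in $H'\setminus U$. The containers and $H'$ are fixed before this sample is drawn, so this has probability at most $e^{m\ell/3}e^{-m\ell}$.

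Since $m\ge24$, the three probabilities sum to less than $1/3$. If none of the events occurs, the chosen container leaves fewer than $|H|/2$ entries of $H'$ uncovered.

The set $H$ never grows. The expectation of $|H|\,\mathbb I\{\rho|H|\ge16m\ell\}$ is therefore multiplied by at most $\frac23\cdot\frac12+\frac13=\frac23$ in each repetition. After $4L$ repetitions it is at most $n^2(2/3)^{4L}\le1$. ∎

### C.3 Proof of Proposition 3.1

If $s\ge K$, one batch reveals all of $E$. If $s<6L$, the claimed bound exceeds $M$ for $C\ge6$, and we may output zeros. So assume $6L\le s<K$. We first analyze the procedure without its halting rule.

**Number of batches.** Step 2 defers at most $pn/16\le M'D/8$ entries. By (4), Step 3 defers at most $M'D/8$ more. At most $M'/2$ rows can then retain more than $D/2$ unresolved entries. Each value of $D$ thus needs at most $L$ stages, and there are at most $L$ values of $D$. A stage uses at most $2+12L$ batches. Including the last batch, the total is at most $14L^3$.

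**Spoiled rows.** An entry resolved in Step 4 that is not hot has error at most $(5m+1)\tau\le6m\tau$. A stage can therefore spoil only the rows it abandons and the rows that meet its final set $H$.

If $g=0$, the stage abandons $M'<64nmL/D\le64nmL/s$ rows. Otherwise, consider the event of Lemma C.3. Pivots were not deferred in Step 2, so each has at most $h$ warm entries. One repetition of Step 3 then abandons at most
$$
\frac{\ell p}s+\ell h\le Ck^3L^4\,\frac ns
$$
rows. Failure of the event adds at most $3M/n\le3$ to the expected number of spoiled rows. By Lemma C.5, the final set $H$ has expected size at most $Ck^3L^4n/s$.

One stage thus spoils at most $Ck^3L^5n/s$ rows in expectation. The at most $L^2$ stages together spoil at most $Ck^3L^7n/s$.

**The halting rule.** A sample has more than $2s$ entries in a given row with probability at most $e^{-s/3}\le n^{-2}$. Halting therefore adds at most $14L^3M^2/n^2\le14L^3$ to the expected number of spoiled rows. Since $n/s\ge1$, this is absorbed in the stated bound. ∎
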